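\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{innercustomass}{Assumption}
\newenvironment{customass}[1]
  {\renewcommand\theinnercustomass{#1}\innercustomass}
  {\endinnercustomass}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Selection and parallel trends: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghanem, Sant'Anna, and W\"uthrich show that parallel trends holds under every nondegenerate selection mechanism based on given unobservables exactly when the untreated trend is mean independent of those unobservables. Their proof constructs a least favorable randomized mechanism and analyzes it with two lemmas. This note gives a proof of a few lines that needs no such construction. Once parallel trends is written as a moment condition, degenerate mechanisms satisfy it automatically. Every set of units can then serve as a treatment group, and necessity becomes the definition of conditional expectation. The argument also covers threshold rules, staggered adoption, and covariates.

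\medskip
\noindent\textbf{Keywords:} difference-in-differences, mean independence, moment conditions, selection mechanism

\medskip
\noindent\textbf{JEL Codes:} C21, C23
\end{abstract}

\newpage

\begin{quote}
\footnotesize\textit{Without this condition, one could expect the parallel trends condition to fail.}\\
--- \citet[Section 4.1]{mtt}, on mean independence of the untreated trend from agents' initial information
\end{quote}

\section{Introduction}

This note gives a short proof of the main theorem of \citet{gsw}, henceforth GSW. The theorem concerns a researcher who uses difference-in-differences (DiD) and knows which unobservables $\omega$ drive selection into treatment, but not the rule that turns them into decisions. It says that parallel trends holds for every rule if and only if the untreated trend is mean independent of $\omega$.

Here ``every rule'' means every nondegenerate rule, because parallel trends is undefined when one of the two groups is empty. This qualification shapes the existing proof. GSW define a rule from the sign of the conditional mean trend. They keep its treatment group nonempty with a side condition and its control group nonempty with an independent coin toss, which they later have to remove from the calculation.

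The proof below disposes of the qualification at the outset. Parallel trends says that the treatment indicator is uncorrelated with the untreated trend. That statement still makes sense when the indicator is constant, and it is then true. So the hypothesis of the theorem applies to the indicator of \emph{every} event determined by $\omega$, and being uncorrelated with all these indicators is what mean independence means.

\subsection{Related literature}

This note relates to two branches of the literature. The first studies selection in DiD designs and goes back at least to \citet{ac}. The characterization proved here is Theorem 3.1 of GSW. The covariance formula \eqref{eq:gap} is the familiar expression for a regression slope on a binary variable, and GSW also use it (see their Lemma G.1 and the proof of their Lemma 4.1). The supplement to \citet{gswpre} extends the theorem to pre-trends, following the same strategy and again assuming a regularity condition to make the constructed mechanisms nondegenerate. I know of no other approach to the necessity direction in this literature. \citet{mtt} use the same mean independence condition as part of their sufficient conditions for parallel trends in dynamic choice models.

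The second branch studies conditional moment restrictions. There it is standard to replace a conditional restriction by unconditional ones with indicator functions as instruments \citep[e.g.,][]{stute,dl,as}. I borrow this idea. The contribution of the note is to recognize selection mechanisms as such instruments, and to observe that excluding the degenerate ones loses nothing.

\subsection{Notation}

All statements concern the population, so the unit index is omitted. Sets and functions are measurable, and $F_W$ is the distribution of $W$. For an integrable $Z$, the definition of conditional expectation \citep[Section 34]{bill}, applied to the candidate $0$, reads
\begin{equation}\label{eq:def}
E[Z|W]=0\ \text{a.s.}\quad\Longleftrightarrow\quad E[1\{W\in B\}Z]=0\ \text{ for all sets } B.
\end{equation}
The choice of version is immaterial. Any version $m(W)$ satisfies $E[1\{W\in B\}m(W)]=E[1\{W\in B\}Z]$, so the right side of \eqref{eq:def} with $B=\{m>0\}$ and $B=\{m<0\}$ gives $E|m(W)|=0$.

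\section{Setup and selection mechanism}

The setting is that of GSW. Nobody is treated in period $1$, and $G\in\{0,1\}$ indicates treatment in period $2$. The untreated potential outcomes $Y_t(0)=\xi_t(\alpha,\varepsilon_t)$, $t=1,2$, are integrable.

\begin{customass}{PT}\label{ass:PT}
$E[Y_2(0)-Y_1(0)|G=1]=E[Y_2(0)-Y_1(0)|G=0]$.
\end{customass}

Let $\dot Y_t(0)=Y_t(0)-E[Y_t(0)]$, and denote the demeaned untreated trend by
\[
Z=\dot Y_2(0)-\dot Y_1(0).
\]
Then $E[Z]=0$, and Assumption \ref{ass:PT} says that $E[Z|G=1]=E[Z|G=0]$.

Treatment is determined by $G=g(\omega,\nu)$. The systematic determinant $\omega$ is a function of $U=(\alpha,\varepsilon_1,\varepsilon_2,\mu,\eta_1,\eta_2)$, where $(\mu,\eta_1,\eta_2)$ are further unobservables. The scalar $\nu$ is noise.

\begin{customass}{IND}\label{ass:IND}
$\nu\indep(\omega,Z)$.
\end{customass}

GSW's Assumption SEL requires that $\nu\indep U$ and that $P(\nu>c)\in(0,1)$ for some $c$. Its first part implies Assumption \ref{ass:IND}, since $(\omega,Z)$ is a function of $U$.

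The class $\mathcal G_\omega$ consists of all $\{0,1\}$-valued functions $g$ on the product of the supports of $\omega$ and $\nu$. A mechanism $g$ is \emph{nondegenerate} if $P(G=1)\in(0,1)$.

\section{Necessary and sufficient conditions for parallel trends}

Section \ref{sec:main} contains the theorem and its complete proof. Sections \ref{sec:threshold} and \ref{sec:ext} record further uses of the argument.

\subsection{A direct proof of the general condition}\label{sec:main}

\begin{theorem}[GSW, Theorem 3.1]\label{thm:main}
Under Assumption \ref{ass:IND}, every nondegenerate $g\in\mathcal G_\omega$ satisfies Assumption \ref{ass:PT} if and only if $E[\dot Y_2(0)-\dot Y_1(0)|\omega]=0$ a.s.
\end{theorem}

\begin{proof}
Let $p=P(G=1)$. If $p\in(0,1)$, then $E[Z]=0$ gives
\begin{equation}\label{eq:gap}
E[Z|G=1]-E[Z|G=0]=\frac{E[GZ]}{p}-\frac{E[(1-G)Z]}{1-p}=\frac{E[GZ]}{p(1-p)}.
\end{equation}
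If $p\in\{0,1\}$, then $E[GZ]=pE[Z]=0$. Hence every nondegenerate $g$ satisfies Assumption \ref{ass:PT} if and only if
\begin{equation}\label{eq:moment}
E[g(\omega,\nu)Z]=0\quad\text{for all } g\in\mathcal G_\omega,\text{ degenerate or not.}
\end{equation}

\noindent\textbf{``$\Longrightarrow$''}: For the mechanisms $g(\omega,\nu)=1\{\omega\in B\}$, condition \eqref{eq:moment} is the definition \eqref{eq:def} of $E[Z|\omega]=0$.

\smallskip

\noindent\textbf{``$\Longleftarrow$''}: For fixed $v$, the function $g(\cdot,v)$ is an indicator, so $E[g(\omega,v)Z]=0$ by \eqref{eq:def}. Since $|gZ|\le|Z|$ is integrable, Assumption \ref{ass:IND} and Fubini's theorem give $E[g(\omega,\nu)Z]=\int E[g(\omega,v)Z]\,dF_\nu(v)=0$.
\end{proof}

Theorem \ref{thm:main} contains GSW's theorem at full strength, and it omits two of their hypotheses. The first is that $P(E[Z|\omega]>0)<1$ or $P(E[Z|\omega]<0)<1$. This is always true, because $E[Z|\omega]$ has mean zero. The second is that $\nu$ is not constant. Without it, the theorem also covers purely deterministic selection.

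\begin{remark}[Comparison with the original proof]
To prove necessity, GSW distinguish two sign cases and, in the first, construct the mechanism
\begin{equation}\label{eq:gsw}
G=1\{\nu>c\}\,1\{E[Z|\omega]\le 0\}.
\end{equation}
They verify that it is nondegenerate, convert parallel trends into a moment condition (their Lemma G.1), factor out $\nu$, iterate expectations, and conclude with an analysis of positive and negative parts (their Lemma G.2). Of these steps, the proof above keeps the conversion, which is \eqref{eq:gap}. Signs appear only in the usual one-line check, given after \eqref{eq:def}, that conditional expectations are unique. Necessity uses no property of $\nu$, not even its independence. \qed
\end{remark}

\subsection{What if selection follows a threshold rule?}\label{sec:threshold}

GSW note in their Remark 3.1 that the characterization holds for any subclass of $\mathcal G_\omega$ that contains \eqref{eq:gsw}. Whether a given subclass does so depends on the unknown function $E[Z|\omega]$. The proof above leads to a subclass that works for every distribution, namely the indicators used by \citet{stute} and \citet{dl}.

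\begin{corollary}[Threshold selection]\label{cor:threshold}
Let $\omega$ take values in $\mathbb R^d$. Assumption \ref{ass:PT} holds for all nondegenerate rules $G=1\{\omega\le c\}$, where $c\in\mathbb R^d$ and the inequality is coordinatewise, if and only if $E[Z|\omega]=0$ a.s.
\end{corollary}

\begin{proof}
As in the derivation of \eqref{eq:moment}, the first condition says that $E[1\{\omega\le c\}Z]=0$ for all $c$. Equivalently, the finite measures $B\mapsto E[1\{\omega\in B\}\max(Z,0)]$ and $B\mapsto E[1\{\omega\in B\}\max(-Z,0)]$ have the same distribution function. A finite Borel measure on $\mathbb R^d$ is determined by its distribution function, so this holds exactly when the two measures are equal. By \eqref{eq:def}, their equality is the second condition.
\end{proof}

\subsection{Extensions}\label{sec:ext}

GSW prove separate versions of their theorem for staggered adoption (their Theorem B.1) and for covariates (their Theorem D.1). Appendix \ref{app:general} obtains both from one argument, again by letting arbitrary events define the treated units.

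\section{Implications for empirical practice}

GSW's conditions for specific information sets follow from Theorem \ref{thm:main} by choosing $\omega$, as in their paper. The direct proof adds two points about their interpretation.

\smallskip

\noindent\textbf{Mean independence restates robustness to the selection rule.} Each subpopulation that can be described in terms of $\omega$ is a possible treatment group. To claim parallel trends without specifying the rule is to claim that all these subpopulations have the same average untreated trend.

\smallskip

\noindent\textbf{Violations do not require contrived behavior.} By Corollary \ref{cor:threshold}, if mean independence fails, then some threshold rule violates parallel trends. For $\omega=Y_1(0)$, this is a rule of the kind studied by \citet{ac}, in which units enroll when their pre-treatment outcome is below a cutoff. Assuming such a rule, while leaving the cutoff unspecified, does not weaken the restriction on outcomes that DiD requires.

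\appendix

\section{Multiple periods, multiple groups, and covariates}\label{app:general}

Let $X$ be a vector of covariates, and let $Z$ now be any integrable random vector with $E[Z|X]=0$. The group label $G=g(X,\omega,\nu)$ lies in a finite set $\mathcal K$ with at least two elements. Call $g$ nondegenerate if $P(G=k|X)>0$ a.s.\ for all $k\in\mathcal K$.

\begin{customass}{PT-G}\label{ass:PTG}
$E[Z|G=k,X]$ is a.s.\ the same for all $k\in\mathcal K$.
\end{customass}

\begin{customass}{IND-G}\label{ass:INDG}
$\nu\indep(X,\omega,Z)$, and there is a $\mathcal K$-valued function $h$ such that $q_k=P(h(\nu)=k)>0$ for all $k\in\mathcal K$.
\end{customass}

At this level of generality the noise cannot simply be dropped. With three groups, a binary $\omega$, and constant $X$ and $\nu$, no mechanism is nondegenerate.

\begin{theorem}[Groups, periods, and covariates]\label{thm:general}
Under Assumption \ref{ass:INDG}, every nondegenerate $g$ satisfies Assumption \ref{ass:PTG} if and only if $E[Z|X,\omega]=0$ a.s.
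\end{theorem}

\begin{proof}
The group means $E[Z|G=k,X]$, weighted by $P(G=k|X)$, average to $E[Z|X]=0$. For nondegenerate $g$ they are therefore equal if and only if they all vanish, that is,
\begin{equation}\label{eq:momentG}
E[1\{G=k\}Z|X]=0\ \text{ a.s.\ for all } k\in\mathcal K.
\end{equation}

\noindent\textbf{``$\Longrightarrow$''}: By \eqref{eq:def}, it suffices to show that $E[1_AZ]=0$ for each event $A$ determined by $(X,\omega)$. Suppose first that $P(A|X)>0$ a.s. Fix $k_0\in\mathcal K$, and set $G=h(\nu)$ on $A$ and $G=k_0$ elsewhere. This mechanism is nondegenerate, since $P(G=k|X)\ge q_kP(A|X)$. For any $k\ne k_0$, condition \eqref{eq:momentG} gives $0=E[1\{G=k\}Z]=q_kE[1_AZ]$.

For general $A$, let $N=\{P(A|X)=0\}$. This event is determined by $X$, so $E[1_NZ]=0$ and $P(A\cap N)=E[1_NP(A|X)]=0$. Thus $P(A\cup N|X)=P(A|X)+1_N>0$ a.s., and the first case gives $E[1_AZ]=E[1_{A\cup N}Z]=0$.

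\smallskip

\noindent\textbf{``$\Longleftarrow$''}: For each set $C$, label $k$, and value $v$, \eqref{eq:def} gives $E[1\{X\in C,\ g(X,\omega,v)=k\}Z]=0$. Integrating over $v$ as in Theorem \ref{thm:main} yields $E[1\{X\in C\}1\{G=k\}Z]=0$. By \eqref{eq:def}, this is \eqref{eq:momentG}.
\end{proof}

To recover GSW's Theorem B.1, take $X$ constant and $\mathcal K=\{2,\dots,T,\infty\}$. Let $Z$ collect the $T-1$ demeaned increments of the never-treated potential outcome, and let $h$ label the cells of the partition in their Assumption SEL-MP. To recover their Theorem D.1, take $\mathcal K=\{0,1\}$ and $Z=Y_2(0)-Y_1(0)-E[Y_2(0)-Y_1(0)|X]$, and let $h(v)=1\{v>c\}$ with $c$ as in their Assumption SEL-X.

\end{document}
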